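\documentclass[a4paper,12pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\re}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cqd}{\hfill$\square$\medskip}
\newcommand{\pf}[1]{\noindent{\bf Proof of #1:}}

\begin{document}

\title{A Closing Lemma for Ergodic Games on Shift Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $X_1,\dots,X_p$ be transitive one-sided subshifts of finite type. In an ergodic game, player $i$ chooses an invariant probability $\mu_i$ on $X_i$ and receives
$$\varphi_i(\mu_1,\dots,\mu_p)=\int A_i\,d\mu_1\cdots d\mu_p,$$
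where $A_i$ is a Lipschitz potential. We prove a closing lemma: every Nash equilibrium is a weak-* limit of Nash equilibria, supported on finitely many periodic orbits, of games that converge to the given one in the Lipschitz norm. For one player this recovers Contreras' theorem on these shifts. It follows that a generic two-player zero-sum game has a unique equilibrium, and that both of its measures have zero entropy. We then construct two open sets of two-player games on the full shift on two symbols. The first is an open set of zero-sum games whose generic element has no periodic equilibrium. Thus games with a periodic equilibrium are dense but, in the zero-sum class, not generic. In the second, a generic game has infinitely many Nash equilibria, so Wilson's theorem on generic finiteness does not extend to ergodic games.
\end{abstract}

\section{Introduction}

An ergodic game is a non-cooperative game in which the strategies of each player are the invariant probabilities of a dynamical system, and the payoffs are integrals of potentials against the product of the chosen measures. These games were introduced by Souza \cite{So}, who proved that Nash equilibria exist for Lipschitz potentials and showed that they need not be unique. A related existence theorem for Mather measures is due to Mendico \cite{Me}. These results come from fixed point theorems and do not describe the dynamics of the equilibrium measures. We study that dynamics here, for Lipschitz potentials on transitive one-sided subshifts of finite type.

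For a single player the subject is ergodic optimization, and the answer is known. The maximizing measure of a generic Lipschitz potential has zero entropy (Morris \cite{Mo}), and it is in fact supported on a periodic orbit (Contreras \cite{Co}), as conjectured by Yuan and Hunt \cite{YH}. This has since been extended to other systems \cite{HLMXZ,HJXZ}, to smooth potentials over analytic expanding circle maps \cite{GSZ}, and to prevalent potentials \cite{HKL}. Optimization under linear constraints, which is closer to a game, is studied in \cite{GL,MS,GM}. The genericity results of \cite{MS,GM} concern continuous potentials.

Our main result, theorem \ref{closing}, is a closing lemma for any finite number of players. Given a Nash equilibrium, we add to the potential of each player an arbitrarily small Lipschitz function of that player's own variable. The new game has an equilibrium that is close to the given one and is supported on finitely many periodic orbits.

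One cannot obtain this by applying Contreras' theorem to each player. Closing the orbits of one player changes the potentials seen by the others, and the change need not be small. For example, on the full shift on two symbols take
$$A(x,y)=\sum_{n\ge1}\theta^n\,x_n\,\one_{\{y_0=y_n\}},$$
where $\theta$ is the parameter of the metric. If $\nu$ is the uniform Bernoulli measure and $\nu'$ is \emph{any} finitely supported invariant probability, then $\int A(\cdot,y)\,d(\nu'-\nu)(y)$ has Lipschitz constant at least $1/2$. Souza excludes this behaviour in his treatment of thermodynamic games by a bound on mixed differences. We assume only that the potentials are Lipschitz.

The proof has three steps. We first approximate the equilibrium, up to words of length $m$, by an invariant measure with $e^{o(m)}$ atoms. We next observe that, on measures with so few atoms, the game is almost a potential game, and we minimize an approximate potential. Finally, we cut and reglue the orbits of the minimizer to obtain a cyclical monotonicity property, and we show that this property implies exact optimality after a small perturbation. Contreras' theorem is not used.

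Several ingredients have precedents. The first step is a version for measures of the periodic approximation of Bressaud and Quas \cite{BQ}. It uses a random covering in the manner of Wyner \cite{Wy} and the sampling of strategies of \cite{Al,LMM}. The last step is an approximate converse to a theorem of Lopes, Oliveira and Thieullen \cite{LOT}, by which a maximizing measure is an optimal transport plan between its past and its future. It uses Rockafellar's construction of a potential \cite{Ro}.

We then turn to generic two-player games. Morris' theorem survives in the zero-sum class: a generic zero-sum game has a unique equilibrium, and it has zero entropy (theorem \ref{generic}). Contreras' theorem does not: on the full shift on two symbols there is an open set of zero-sum games whose generic element has no periodic equilibrium (theorem \ref{aperiodic}). Lastly, a generic finite game has a finite and odd number of equilibria \cite{Wi,Ha}. Using the closing lemma, we find an open set of games on the same shift whose generic element has infinitely many (theorem \ref{infinite}). Both open sets are built from the repulsive lattice gas of Hubbard \cite{Hu}, whose ground states are Sturmian, like the maximizing measures in Bousch's example \cite{Bo}.

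Section 2 fixes the notation. The closing lemma is stated in section 3 and proved in sections 3 and 4. Section 5 deals with zero-sum games, and section 6 with the number of equilibria.

\section{Shift spaces and games}

Fix $\theta\in(0,1)$ and $p\geq1$. Let $X_1,\dots,X_p$ be one-sided subshifts of finite type given by irreducible transition matrices. Points are written $x=x_0x_1x_2\dots$, the shift is always denoted by $T$, and $[w]$ is the cylinder of a word $w$. We put $d(x,y)=\theta^k$, where $k$ is the first index with $x_k\ne y_k$. The product $X=X_1\times\dots\times X_p$ has points $(x^1,\dots,x^p)$ and carries the sum of the metrics. Lipschitz functions have the norm $\|h\|=\|h\|_\infty+\Lip(h)$. We write $\mu(h)$ for $\int h\,d\mu$, and $\one_S=\sum_{x\in S}\delta_x$ for the counting measure of a finite set $S$.

A \emph{game} is a $p$-tuple $(A_1,\dots,A_p)$ of Lipschitz functions on $X$. A \emph{profile} is a $p$-tuple $(\mu_1,\dots,\mu_p)$, where $\mu_i$ is an invariant probability on $X_i$. Profiles carry the weak-* topology. The payoff of player $i$ is $\varphi_i=\int A_i\,d\mu_1\cdots d\mu_p$. A property is \emph{generic} if it holds on a residual set for the Lipschitz norm.

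\begin{definition}
A profile is a Nash equilibrium if each $\mu_i$ maximizes $\varphi_i$ when the other measures are kept fixed. A profile is periodic if each $\mu_i$ is supported on finitely many periodic orbits.
\end{definition}

The best response correspondence has closed graph and non-empty compact convex values, so every game has an equilibrium by the Kakutani--Fan--Glicksberg theorem \cite{So}. We will also use the following standard result, known as Ma\~n\'e's lemma (see \cite{Sa,Bo2}).

\begin{lemma}\label{mane}
Let $\psi$ be a Lipschitz function on $X_i$, and let $\beta$ be the minimum of $\mu(\psi)$ over invariant probabilities. There is a Lipschitz function $u$ such that $c=\psi-\beta+u-u\circ T\ge0$. In particular, $c$ vanishes on the support of every minimizing measure.
\end{lemma}

It is convenient to treat all players at once. We take the alphabets to be disjoint and let $Z=X_1\cup\dots\cup X_p$, with the metric given by the same formula. A profile is identified with the measure $\mu=\mu_1+\dots+\mu_p$ on $Z$. For a signed measure $\sigma$ on $Z$, let $\|\sigma\|_{\TV}$ be its total variation, and let
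$$\|\sigma\|_j=\sum_{|w|=j}|\sigma[w]|,\qquad \|\sigma\|_*=\sup_{\|h\|\le1}\sigma(h).$$
The seminorms $\|\sigma\|_j$ are non-decreasing in $j$.

Choose a point in each cylinder, and let $\Pi_jx$ be the point chosen in the cylinder of length $j$ that contains $x$. By telescoping the functions $h\circ\Pi_j$, we can write any Lipschitz function as $h=\sum_{j\ge1}\theta^jh_j$, where $h_j$ depends on the first $j$ symbols and $\|h_j\|_\infty\le C\|h\|$. Conversely, any series of this form satisfies $\|h\|\le C\sup_j\|h_j\|_\infty$. Here $C$ depends only on $\theta$. Therefore
\begin{equation}\label{dual}
C^{-1}\|\sigma\|_*\le\sum_{j\ge1}\theta^j\|\sigma\|_j\le C\|\sigma\|_* .
\end{equation}

In the same way $A_i=\sum_j\theta^jA_{i,j}$, where the $A_{i,j}$ are uniformly bounded and depend on the first $j$ symbols of each variable. Given a signed measure $\omega$ on $Z$, with restrictions $\omega_k$ to $X_k$, define functions on $Z$ by
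$$f_j[\omega](x^i)=-\int A_{i,j}(x^1,\dots,x^p)\prod_{k\ne i}d\omega_k(x^k)\quad(x^i\in X_i),\qquad f[\omega]=\sum_{j\ge1}\theta^jf_j[\omega].$$
Thus $f[\mu]$ is the cost seen by the players, and a profile $\mu$ is an equilibrium exactly when each $\mu_i$ is a minimizing measure for $f[\mu]$ on $X_i$. There is a constant $K>0$ such that, for measures of total variation at most $4p$,
\begin{equation}\label{feedback}
\|f_j[\omega]\|_\infty\le K/2,\qquad \|f_j[\omega]-f_j[\omega']\|_\infty\le K\|\omega-\omega'\|_j .
\end{equation}

\section{Periodic orbits and games}

This section and the next are devoted to the following result.

\begin{theorem}[Closing lemma]\label{closing}
Let $X_1,\dots,X_p$ be transitive subshifts of finite type, and let $\mu$ be a Nash equilibrium of the Lipschitz game $(A_1,\dots,A_p)$. Let $\mathcal V$ be a neighbourhood of $\mu$ and let $\varepsilon>0$. Then there are functions $g_i:X_i\to\re$ with $\|g_i\|<\varepsilon$ such that the game with potentials
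$$A_i(x^1,\dots,x^p)+g_i(x^i),\qquad i=1,\dots,p,$$
has a periodic Nash equilibrium in $\mathcal V$. In particular, games with a periodic Nash equilibrium are dense.
\end{theorem}

We first approximate an invariant measure by one with subexponentially many atoms, while respecting exponentially many test functions.

\begin{lemma}\label{sampling}
Let $\mu$ be an invariant probability on $Z$. For each $n$, let $\mathcal H_n$ be a family of $e^{O(n)}$ functions that are bounded by $1$ and depend on the first $n$ symbols. Then, for large $n$, there are integers $N_n\ge n$ with $\log N_n=o(n)$, and finitely supported invariant measures $\omega_n\geq 0$ whose atoms are multiples of $1/N_n$, such that:
\begin{enumerate}
\item[a)] if $|w|=n$ and $\omega_n[w]>0$, then $\mu[w]>0$;
\item[b)] $\max_{h\in\mathcal H_n}|\omega_n(h)-\mu(h)|\to0$.
\end{enumerate}
\end{lemma}

\pf{lemma \ref{sampling}}
Fix $\rho\in(0,1/3)$ and an integer $k\ge1/\rho$. By a diagonal argument, it is enough to obtain $N_n\le e^{2\rho n}$ and an error at most $6\rho$ in (b), for all large $n$.

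Let $U_0,U_1,\dots$ be the consecutive blocks of length $n$ of a $\mu$-random point, and let $H_n$ be the entropy of one block. Say that a word $v$ of length $n$ \emph{fits} $(a,b)$ if $\mu[avb]>0$, and let $q(a,b)$ be the sum of $\mu[v]$ over these words. The law of $U_1$ given $(U_0,U_2)$ is carried by words that fit $(U_0,U_2)$. Its relative entropy with respect to the law of $U_1$ is thus at least $-\log q(U_0,U_2)$. Averaging gives a mutual information:
$$\mathbb E\,[-\log q(U_0,U_2)]\le I\big(U_1;(U_0,U_2)\big)\le 3H_n-H_{3n}=o(n).$$
Hence $q(U_0,U_2)\ge e^{-\rho n/2}$ with probability $1-o(1)$. Draw $R=\lceil e^{\rho n}\rceil$ further independent words with the law of $U_1$. The probability that none of them fits $(U_0,U_2)$ is $o(1)$. So there is a deterministic set of at most $R$ words, which we call \emph{hubs}, such that some hub fits $(U_0,U_2)$ with probability $1-o(1)$.

Order the hubs. Let $V$ be the first hub that fits $(U_0,U_2)$, or $V=U_1$ if there is none. Define $V'$ by the same rule from $(U_k,U_{k+1},U_{k+2})$. We regard the random word
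$$V\,U_2\cdots U_k\,V'$$
as an edge from $V$ to $V'$ in a finite directed multigraph. Since $V$ and $V'$ have the same law, the law of this edge is a circulation. It is therefore an average of uniform distributions on simple cycles, and the weights define a random cycle.

Concatenate the edges of the cycle, writing each vertex once. This gives a periodic sequence in which any two consecutive blocks form a word of positive $\mu$-measure. It is a point of $Z$, and the invariant probability $\nu$ on its orbit satisfies (a). A window of length $n$ that starts in one of $U_2,\dots,U_{k-1}$ has the same law as $U_0$, so
$$\|\mathbb E\,\nu-\mu\|_n\le4/k.$$
In a simple cycle with more than $2R$ edges, at least half of the vertices are not hubs. As $V$ is a hub with probability $1-o(1)$, such cycles have total weight $o(1)$. We condition on the cycle having at most $2R$ edges, which changes $\mathbb E\,\nu$ by $o(1)$ in total variation.

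Now average $n^2$ independent copies of $\nu$. For a given $h\in\mathcal H_n$, Hoeffding's inequality bounds the probability of a deviation larger than $\rho$ from the mean by $2e^{-\rho^2n^2/2}$. So for large $n$ some realization deviates by at most $\rho$ on all of $\mathcal H_n$. It has at most $2Rkn^3$ atoms. Put $N_n=2Rkn^4$ and round each atom down to a multiple of $1/N_n$. This preserves invariance and (a), and changes the measure by at most $1/n$ in total variation.
\cqd

From now until the end of section 4, $\mu$ is the equilibrium of theorem \ref{closing}. Lemma \ref{mane} gives a Lipschitz function $c\ge0$ on $Z$ that vanishes on the support of $\mu$, and such that $f[\mu]-c$ is a constant plus a coboundary on each $X_i$.

The construction has two integer parameters. We fix $\ell\ge1$, put
$$\kappa=\theta^\ell,$$
and let $m\to\infty$. All statements are for $m$ large enough in terms of $\ell$, and $o(\cdot)$ refers to this limit. \emph{The constants $C,C_1,C_2$ depend neither on $\ell$ nor on $m$.}

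Apply lemma \ref{sampling} to $\mu/p$ with $n=2m$, and multiply the result by $p$. As test functions, take the indicators of cylinders of length at most $m$, and the functions of one variable obtained from the $A_{i,j}$, $j\le m$, by freezing all other variables. We extend the latter by zero to $Z$ and divide them by a fixed constant. There are $e^{O(m)}$ test functions. We obtain an integer $N\ge m$ with $\log N=o(m)$, and an invariant measure $\omega^0\ge0$ with atoms in $N^{-1}\mathbb Z$, such that
\begin{equation}\label{start}
\omega^0\to\mu,\qquad \omega^0(c)\le C\theta^{2m},\qquad \max_{j\le m}\|f_j[\omega^0]-f_j[\mu]\|_\infty=o(1).
\end{equation}
The second property comes from (a). The third comes from (b), by replacing the factors of the product measure one at a time.

Let $\OO$ be the finite set of periodic orbits of period at most $\ell$ on which $c$ vanishes. Let $\PP$ be the set of signed measures
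$$\omega=\frac1N\sum_O k_O\one_O,\qquad \|\omega\|_{\TV}\le4p,$$
where $O$ runs over the periodic orbits of $Z$, the $k_O$ are integers, and $k_O\ge0$ unless $O\in\OO$. The set $\PP$ is finite and contains $\omega^0$. Negative masses are allowed so that other orbits can borrow turns around the orbits of $\OO$. They will be removed at the end.

\begin{lemma}\label{slow}
There is $\delta=o(1)$ such that $\|\omega-\eta\|_j\le\|\omega-\eta\|_{j-\ell}+\delta$ for all $\omega,\eta\in\PP$ and all $j>m$.
\end{lemma}

\pf{lemma \ref{slow}}
Suppose $\sigma=\omega-\eta\ne0$. The probability $\pi=|\sigma|/\|\sigma\|_{\TV}$ is invariant and has at most $8pN$ atoms. Its block entropies $H_j$ have non-increasing increments, so $H_{j+1}-H_j\le\log(8pN)/j$. For a word $w$ of length $j$, let $a(w)$ be a symbol $a$ that maximizes $\pi[wa]$. The entropy of a probability vector is at least one minus its largest entry, hence
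$$\sum_{|w|=j}\ \sum_{a\ne a(w)}\pi[wa]\le H_{j+1}-H_j .$$
We also have $\sum_a|\sigma[wa]|\le|\sigma[w]|+2\sum_{a\ne a(w)}|\sigma|[wa]$. It follows that
$$\|\sigma\|_{j+1}\le\|\sigma\|_j+16p\log(8pN)/j,$$
and we can take $\delta=16p\ell\log(8pN)/(m-\ell)$.
\cqd

We now construct the approximate potential. Put $v_j[\eta]=f_j[\eta]-f_j[\mu]$, and for $\omega\in\PP$ and $j>m$ define
$$G_j(\omega)=\min_{\eta\in\PP}\Big\{(\omega-\eta)(v_j[\eta])+2K\|\omega-\eta\|_{j-\ell}\Big\}.$$
For $O\in\OO$, let $O_j=\{x:d(x,O)\le\theta^j\}$ and
$$\lambda_O(\omega)=\kappa\sum_{j\ge m}\theta^j\max\{0,-\omega(O_j)\}.$$
The sets $O_m$, $O\in\OO$, are disjoint for large $m$. Therefore
\begin{equation}\label{slack}
\lambda_O(\omega)>0\ \Longrightarrow\ \omega(O)<0 .
\end{equation}
The function to be minimized is
$$F(\omega)=\omega(c)+\kappa\theta^m\|\omega-\omega^0\|_m+\sum_{j>m}\theta^jG_j(\omega)-\sum_{O\in\OO}\lambda_O(\omega)\,\omega(O).$$
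From here on, $\omega$ denotes a minimizer of $F$ on $\PP$. We write $\lambda_O=\lambda_O(\omega)$ and
$$S=\{x:\omega(\{x\})>0\},\qquad \psi=c+\sum_{j>m}\theta^jv_j[\omega],\qquad \tau=\theta^{3m/4}.$$
The set $S$ is a finite union of periodic orbits, and $|S|\le N\|\omega\|_{\TV}$.

\begin{lemma}\label{minimizer}
The minimizer has the following properties.
\begin{enumerate}
\item[a)] $\|\omega-\omega^0\|_m=o(1)$.
\item[b)] $\|\psi\|\le C$ and $\psi\ge-\tau$ on $Z$. On $S$ we have $c\le\tau$ and $\psi\le\tau$.
\item[c)] If $\omega+\sigma\in\PP$, then
$\ \displaystyle\sum_{O\in\OO}\lambda_O\,\sigma(O)\le\sigma(\psi)+C\kappa\|\sigma\|_*$.
\end{enumerate}
\end{lemma}

\pf{lemma \ref{minimizer}}
By \eqref{feedback} and lemma \ref{slow}, the expression minimized in $G_j(\omega)$ is at least $K\|\omega-\eta\|_{j-\ell}-K\delta$. It vanishes at $\eta=\omega$. The same holds at every element of $\PP$, so $-K\delta\le G_j\le0$. Moreover, a measure $\eta$ that attains $G_j(\omega)$ satisfies $\|\omega-\eta\|_{j-\ell}\le\delta$, and hence $\|\omega-\eta\|_j\le2\delta$. Using this $\eta$ as a competitor for $G_j(\omega+\sigma)$, and then \eqref{feedback}, we get
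\begin{equation}\label{G}
G_j(\omega+\sigma)-G_j(\omega)\le\sigma(v_j[\omega])+2K\delta\|\sigma\|_j+2K\|\sigma\|_{j-\ell}.
\end{equation}

By \eqref{start}, $F(\omega)\le F(\omega^0)\le C\theta^{2m}$. By \eqref{slack}, $-\lambda_O\,\omega(O)\ge0$. Hence
$$\omega(c)+\kappa\theta^m\|\omega-\omega^0\|_m\le C\theta^{2m}+C\delta\theta^m=o(\theta^m).$$
Since $c$ vanishes wherever $\omega$ is negative, $\omega(c)\ge N^{-1}\sum_{x\in S}c(x)\geq0$. This proves (a), and shows that $c\le N\theta^m$ on $S$. As $\|\psi-c\|_\infty\le C\theta^m$, $\|v_j[\omega]\|_\infty\le K$ and $\log N=o(m)$, item (b) follows.

For (c), note that $|\lambda_O(\omega+\sigma)-\lambda_O|\le\kappa\sum_j\theta^j\|\sigma\|_j$ and $\sum_O|(\omega+\sigma)(O)|\le4p$. Note also that $\sum_{j>m}\theta^j\|\sigma\|_{j-\ell}\le\kappa\sum_j\theta^j\|\sigma\|_j$, and that $\delta\le\kappa$ for large $m$. So \eqref{G} and \eqref{dual} give
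$$0\le F(\omega+\sigma)-F(\omega)\le\sigma(\psi)+C\kappa\|\sigma\|_*-\sum_{O\in\OO}\lambda_O\,\sigma(O).$$
\cqd

\section{Ergodic transport and the closing lemma}

Lemma \ref{minimizer}(c) compares $\omega$ only with measures that have the same denominator $N$. To reach all invariant measures, we apply it to the measures obtained by permuting the futures of points of $S$.

The shift is a bijection of $S$. For $x\in S$, let $T^{-s}x$ be its preimage in $S$, and let $x_{-s}$ be the first symbol of $T^{-s}x$. For $x,y\in S$ with $x_0=y_0$, define
$$\Gamma(x,y)=\sum_{s=1}^{\ell}\big(\delta_{x_{-s}\cdots x_{-1}y}-\delta_{T^{-s}x}\big),\qquad\gamma(x,y)=\Gamma(x,y)(\psi).$$
The number $\gamma(x,y)$ is the cost of following the past of $x$ by the future $y$. By lemma \ref{minimizer}(b),
\begin{equation}\label{gamma}
\|\Gamma(x,y)\|_*\le Cd(x,y),\qquad|\gamma(x,y)|\le Cd(x,y),\qquad\gamma(x,y)\ge-2\ell\tau .
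\end{equation}

Put $n=\lfloor m/2\rfloor$, and fix a word $w$ of length $n$ such that $B=S\cap[w]$ is not empty. We divide $B$ into \emph{runs}.

Call $w$ \emph{periodic} if it is a prefix of a point $a$ of least period $q\le\ell$. In that case the orbit $O$ of $a$ belongs to $\OO$. Indeed $c\le\tau+C\theta^{n-\ell}=o(1)$ on $O$, and there are only finitely many orbits of period at most $\ell$. The runs are then the maximal strings $x,T^qx,\dots,T^{kq}x$ in $B\setminus\{a\}$, together with $\{a\}$ if $a\in S$. Each string has a first and a last point, because only $a$ stays in $[w]$ under all iterates of $T^q$. If $w$ is not periodic, the runs are the single points of $B$.

Suppose $x$ and $T^sx$ are in $B$, with $1\le s\le\ell$. Then $w$ is periodic. The points $a$ and $T^sa$ share their first $n-\ell\ge q$ symbols, so they are equal. Thus $q$ divides $s$, and $T^qx,T^{2q}x,\dots,T^sx$ all lie in $B$. We conclude that distinct runs span disjoint arcs of the orbits of $S$. Also, after the last point of a run other than $\{a\}$, the orbit needs more than $\ell$ steps to return to $B$.

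Let $t(x)$ be the number of iterates of $T$ from $x\in B$ to the last point of its run, with $t(a)=0$. If $w$ is periodic, define for $x\in B$
$$U(x)=\sum_{s\ge1}\big(\delta_{a_{-s}\cdots a_{-1}x}-\delta_{T^{-s}a}\big),\qquad E(x)=U(x)(\psi)-\lambda_O\,t(x),$$
where the preimages of $a$ are taken in $O$. The series converges in the dual of the Lipschitz functions, and $\|U(x)-U(y)\|_*\le Cd(x,y)$. By separating its first $q$ terms we see that, if $x$ and $T^qx$ are in $B$,
\begin{equation}\label{turn}
\sum_{s=0}^{q-1}\delta_{T^sx}=\one_O+U(T^qx)-U(x).
\end{equation}
If $w$ is not periodic, we put $U=0$ and $E=0$, and omit below all terms that involve $a$ or $O$.

\begin{lemma}\label{surgery}
There is $C_1\ge1$ with the following property. Let $x^i,y^i\in B$, for $i\in\mathbb Z/k\mathbb Z$. Suppose $y^{i-1}$ and $x^i$ lie in the same run $I_i$, and the runs $I_1,\dots,I_k$ are distinct. Suppose also that one of the following holds:
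\begin{enumerate}
\item[i)] $\sum_i\big(t(y^i)-t(x^i)\big)\le0$ and no $I_i$ equals $\{a\}$;
\item[ii)] $\|\omega\|_{\TV}\le5p/4$.
\end{enumerate}
Then
$$\sum_i\Big(\gamma(x^i,y^i)+C_1\kappa\,d(x^i,y^i)+E(x^i)-E(y^i)\Big)\ge0 .$$
\end{lemma}

\pf{lemma \ref{surgery}}
Put $r_i=t(y^{i-1})-t(x^i)$, except that $r_i=\ell q$ if $I_i=\{a\}$. In both cases $T^{r_i}y^{i-1}=x^i$. Let $r=\sum_ir_i$. Since the runs span disjoint arcs, $r\le|S|+\ell^2$.

Cut the orbits of $S$ just before each $x^i$. We get $k$ arcs, and possibly some uncut orbits, which we leave alone. Move the start of the arc that begins at $x^i$ to $y^{i-1}$, by adding $r_i$ points if $r_i\geq0$ and deleting $|r_i|$ points otherwise. By the remarks on runs, each modified arc has more than $\ell$ points. By \eqref{turn}, the counting measure of the modified arcs and uncut orbits, with multiplicity, is
\begin{equation}\label{Xi}
\Xi=\one_S+\frac rq\one_O+\sum_i\big(U(x^i)-U(y^i)\big).
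\end{equation}

Now follow the arc that ends just before $x^i$ by the arc that begins at $y^i$, and read the first symbol of each point. Since $x^i_0=y^i_0$, this produces admissible periodic sequences. Each position in an arc determines a periodic point, namely the sequence read from that position. Let $\Omega$ be the counting measure of these points and of the uncut orbits, with multiplicity. It is invariant, integer valued, and has mass $|S|+r$.

We compare $\Omega$ with $\Xi$. Let $\hat y^i$ be the periodic point read from the position of $y^i$ at the start of its arc. If that arc ends just before $x^{i'}$, then
$$d(\hat y^i,y^i)\le\kappa\,d(\hat y^{i'},x^{i'})\le\kappa\big(d(\hat y^{i'},y^{i'})+d(y^{i'},x^{i'})\big).$$
The map $i\mapsto i'$ is a permutation. Writing $D_0=\sum_id(x^i,y^i)$, we get $\sum_id(\hat y^i,y^i)\le C\kappa D_0$. In the arc that ends just before $x^i$, the point $T^{-s}x^i$ has been replaced by $x^i_{-s}\cdots x^i_{-1}\hat y^i$. For $s\le\ell$, the new point is at distance $\theta^sd(\hat y^i,y^i)$ from $x^i_{-s}\cdots x^i_{-1}y^i$. For $s>\ell$, we use that it is at distance $\theta^sd(\hat y^i,x^i)$ from the old point. Summing,
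$$\Big\|\Omega-\Xi-\sum_i\Gamma(x^i,y^i)\Big\|_*\le C\kappa D_0 .$$
By \eqref{Xi}, the invariant signed measure $\Delta=\Omega-\one_S-\frac rq\one_O$ therefore satisfies $\|\Delta\|_*\le CD_0$ and
\begin{equation}\label{Delta}
\Delta(\psi)\le\sum_i\Big(\gamma(x^i,y^i)+U(x^i)(\psi)-U(y^i)(\psi)\Big)+C\kappa D_0 .
\end{equation}

The measure $\omega+\Delta/N$ has atoms in $N^{-1}\mathbb Z$ and is non-negative outside the orbits of $\OO$. Its total variation is at most $\|\omega\|_{\TV}+2\max\{r,0\}/N$. Under (i) this equals $\|\omega\|_{\TV}$. Under (ii) it is at most $3\|\omega\|_{\TV}+2\ell^2/N\le4p$. So $\omega+\Delta/N\in\PP$ in both cases.

By \eqref{slack}, an orbit $O'\in\OO$ with $\lambda_{O'}>0$ does not meet $S$. In particular $\lambda_O=0$ if $a\in S$, and
$$\sum_{O'\in\OO}\lambda_{O'}\Delta(O')\ge-\lambda_Or=-\lambda_O\sum_i\big(t(y^i)-t(x^i)\big).$$
The conclusion follows from lemma \ref{minimizer}(c) with $\sigma=\Delta/N$, together with \eqref{Delta}.
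\cqd

\begin{lemma}\label{negative}
The negative part of $\omega$ has mass $o(1)$. In particular, $\|\omega\|_{\TV}=p+o(1)$.
\end{lemma}

\pf{lemma \ref{negative}}
Fix $O\in\OO$, of period $q$, and fix $\rho>0$. It is enough to prove that $\omega(O)\ge-\rho-o(1)$. This is clear if $\omega(O_j)>-\rho$ for all $j\ge m$. Otherwise, let $j\ge m$ be the first index with $\omega(O_j)\le-\rho$. Then $j>m$ by lemma \ref{minimizer}(a). Also $\lambda_O\ge\kappa\rho\theta^j$, and $O$ does not meet $S$.

If $x\in S\cap O_m$, then $x$ and $T^qx$ are consecutive points of a run. Apply lemma \ref{surgery}, case (i), with $k=1$, $x^1=x$ and $y^1=T^qx$. It gives
$$q\lambda_O\le Cd(x,T^qx)\le C\kappa^{-1}d(x,O).$$
Thus $d(x,O)\ge\kappa^2\rho\theta^j/C$. So there is an integer $L\geq0$, independent of $m$ and $j$, such that $S\cap O_{j+L}=\emptyset$. Hence $\omega(O)=\omega(O_{j+L})$.

For $i\ge\ell$, the shift maps $O_{i+1}\setminus O_{i+2}$ into $O_i\setminus O_{i+1}$. The measure $|\omega|$ is invariant, so the masses $|\omega|(O_i\setminus O_{i+1})$ are non-increasing for $i\geq\ell$. Their sum is at most $4p$, so the $i$-th is at most $4p/(i-\ell+1)$. We conclude that
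$$\omega(O)\ge\omega(O_{j-1})-\frac{4p(L+1)}{m-\ell}\ge-\rho-o(1).$$
The last assertion follows because $\omega(Z)=p+o(1)$, by lemma \ref{minimizer}(a).
\cqd

Condition (ii) of lemma \ref{surgery} is now always satisfied, and we can construct a Kantorovich potential.

\begin{lemma}\label{kantorovich}
There is $\alpha:Z\to\re$, with $\|\alpha\|_\infty=o(1)$ and $\Lip(\alpha)\le C$, such that
\begin{equation}\label{alpha}
\alpha(y)-\alpha(x)\le\gamma(x,y)+C_1\kappa\,d(x,y)
\end{equation}
for all $x,y\in S$ with $x_0=y_0$.
\end{lemma}

\pf{lemma \ref{kantorovich}}
In each set $B=S\cap[w]$, give the step from $x$ to $y$ the length $\gamma(x,y)+C_1\kappa d(x,y)$. A closed walk in $B$ induces a closed walk on the set of runs. The latter splits into cycles without repeated runs, and lemma \ref{surgery} applies to each of them. When we add the resulting inequalities, the terms in $E$ cancel. Thus closed walks in $B$ have non-negative length.

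For $y\in B$, let $\alpha(y)$ be the least length of a walk in $B$ that ends at $y$, the trivial walk included. Then \eqref{alpha} holds when $x$ and $y$ share their first $n$ symbols. The minimum is attained by a walk without repetitions, so \eqref{gamma} gives $-\zeta\le\alpha\le0$, where $\zeta=2\ell\tau|S|=o(\theta^n)$. For the remaining pairs we have $d(x,y)>\theta^n$, and \eqref{alpha} holds because
$$\alpha(y)-\alpha(x)-\gamma(x,y)\le2\zeta\le\kappa\theta^n.$$
By \eqref{alpha}, \eqref{gamma} and $\zeta\le1$, the function $\alpha$ is $C$-Lipschitz on $S$. We extend it to $Z$ with the same Lipschitz constant and the same bounds.
\cqd

\begin{lemma}\label{exact}
There is $g:Z\to\re$ with $\|g\|\le C/\ell$ such that $\eta(\psi+g)\ge0$ for every invariant probability $\eta$ on $Z$, with equality if $\eta$ is supported on $S$.
\end{lemma}

\pf{lemma \ref{exact}}
Let $\Psi=\sum_{s=0}^{\ell-1}\psi\circ T^s$ and $D=\Psi+\alpha-\alpha\circ T^\ell$.

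\medskip
{\it Claim:} there is $C_2\ge1$ such that, for all $z\in Z$ and $y\in S$,
$$D(z)\ge D(y)-C_2\,d(z,y)-C_2\,d(T^\ell z,S).$$

{\it Proof of the Claim:}
Let $y'$ be a point of $S$ nearest to $T^\ell z$. We have $D\ge-o(1)$ on $Z$ and $D\le o(1)$ on $S$. So the claim holds if $d(z,y)\ge\kappa$ or $d(T^\ell z,y')=1$. Otherwise $z$ and $y$ share their first $\ell+1$ symbols, and the points $x=T^\ell y$, $T^\ell z$ and $y'$ have the same first symbol. By \eqref{alpha},
\begin{align*}
\Psi(z)&\ge\Psi(y_0\cdots y_{\ell-1}y')-Cd(T^\ell z,y')\\
&=\Psi(y)+\gamma(x,y')-Cd(T^\ell z,y')\\
&\ge\Psi(y)+\alpha(y')-\alpha(x)-C_1\kappa\,d(x,y')-Cd(T^\ell z,y').
\end{align*}
Now $\kappa\,d(x,y')\le d(z,y)+d(T^\ell z,y')$. Adding $\alpha(z)-\alpha(T^\ell z)$ and using $\Lip(\alpha)\le C$, we obtain the claim.

\medskip
Let $Q(z)=\max_{y\in S}\{D(y)-C_2d(z,y)\}$. Then $\|Q\|\le C$. By the claim,
$$D-Q+C_2\,d(T^\ell(\cdot),S)\ge0.$$
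Equality holds on $S$, where $Q\ge D$. Take $g=(C_2\,d(\cdot,S)-Q)/\ell$. If $\eta$ is invariant, the integral of the displayed function is $\ell\,\eta(\psi+g)$.
\cqd

\pf{theorem \ref{closing}}
Choose $\ell$ so that the function $g$ of lemma \ref{exact} has $\|g\|<\varepsilon/2$. Let $\nu_i$ be the normalized restriction of $\omega$ to $S\cap X_i$. By lemmas \ref{minimizer}(a) and \ref{negative}, the periodic profile $\nu$ is well defined, $\|\nu-\omega\|_{\TV}=o(1)$, and $\|\nu-\omega^0\|_m=o(1)$. In particular $\nu\in\mathcal V$ for large $m$.

By the definition of $\psi$, we have $f[\nu]=(f[\mu]-c)+\psi+e$, where
$$e=\sum_{j\le m}\theta^j\big(f_j[\nu]-f_j[\mu]\big)+\sum_{j>m}\theta^j\big(f_j[\nu]-f_j[\omega]\big).$$
By \eqref{feedback} and \eqref{start}, the differences in parentheses are $o(1)$ uniformly in $j$. So $\|e\|<\varepsilon/2$ for large $m$. Let $g_i$ be the restriction of $e-g$ to $X_i$. In the perturbed game, the cost seen by the players at the profile $\nu$ is
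$$f[\nu]-e+g=(f[\mu]-c)+(\psi+g).$$
The first term has the same integral for all invariant probabilities on $X_i$. The second is minimized by $\nu_i$, by lemma \ref{exact}. Hence $\nu$ is a Nash equilibrium.
\cqd

\section{Zero-sum games}

We now take $p=2$ and $A_1=-A_2=A$, so that a zero-sum game is a single Lipschitz function on $X_1\times X_2$. Such a game has a value $v(A)$, and its equilibria are the pairs of optimal strategies. Theorem \ref{closing} holds within this class: the zero-sum game $A(x,y)+g_1(x)-g_2(y)$ has the same best responses as the perturbed game in that theorem.

An invariant probability $\mu$ is \emph{rigid} if $\int d(x,T^{n_k}x)\,d\mu\to0$ along some sequence $n_k\to\infty$. A rigid measure has zero entropy, since its entropy is at most the conditional entropy of $x_{n_k}$ given $x_0$.

\begin{theorem}\label{generic}
A generic Lipschitz zero-sum game on two transitive subshifts of finite type has a unique Nash equilibrium. Both measures of this equilibrium are rigid, and so they have zero entropy.
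\end{theorem}

\pf{theorem \ref{generic}}
The set of equilibria depends upper semicontinuously on $A$. Fix a Lipschitz function $h$ on $X_1$, and let $W_h(A)$ be the diameter of the set of values $\mu(h)$, where $\mu$ is optimal for player 1. Then $W_h$ is upper semicontinuous. The function $t\mapsto v(A+th(x))$ is convex. If $\mu$ is optimal for $A+th$, then $\mu(h)$ is a subgradient at $t$. Thus $W_h(A+th)=0$ for all but countably many $t$, and $\{W_h=0\}$ is a dense $G_\delta$. Let $h$ run over the indicators of cylinders, and argue in the same way for player 2. This gives generic uniqueness.

Let $\mathcal V_k$ be the open set of profiles for which there is $n\ge k$ such that $\int d(x,T^nx)\,d\mu_i<1/k$ for $i=1,2$. It contains all periodic profiles. The games whose equilibria all lie in $\mathcal V_k$ form an open set, and it remains to see that this set is dense. By theorem \ref{closing}, any game can be approximated by a game $A$ with a periodic equilibrium $(\nu_1,\nu_2)$. Let $S_1,S_2$ be the supports. For $\varepsilon>0$, this profile is still an equilibrium of
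$$A(x,y)-\varepsilon\,d(x,S_1)+\varepsilon\,d(y,S_2).$$
In this game, every optimal strategy of player 1 is a best response to $\nu_2$, so it is supported on $S_1$. The same holds for player 2. Thus all its equilibria are periodic.
\cqd

This also settles the zero temperature limit for the games of theorem \ref{generic}. Consider any equilibria of the thermodynamic games of \cite{So} with potentials $\beta A$ and $-\beta A$. Entropy is bounded, so their accumulation points as $\beta\to\infty$ are equilibria of $A$. Hence they converge to its unique equilibrium.

In contrast with the case of one player, ``rigid'' cannot be replaced by ``periodic'' in theorem \ref{generic}.

\begin{theorem}\label{aperiodic}
Let $X_1=X_2=\{0,1\}^{\nat}$. There is a non-empty open set of Lipschitz zero-sum games in which the games with a periodic Nash equilibrium are covered by countably many closed hyperplanes. In particular, a generic game in this set has no periodic Nash equilibrium.
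\end{theorem}

We need a version of the Sturmian property that is stable under Lipschitz perturbations. Choose an integer $b\ge2$ with $\theta^b<1-\theta$, and put
$$\chi=1-\frac{\theta}{1-\theta^b}>0,\qquad t_0=2+\frac2{1-\theta},\qquad\varepsilon_0=\min\Big\{\frac{\chi^2(1-\theta)}4,\frac1b\Big\},$$
$$V(x)=\sum_{k\ge1}\theta^kx_0x_k+(4bt_0+2)\sum_{k=1}^{b-1}x_0x_k .$$
The two fixed points of the shift are denoted by $\bar0$ and $\bar1$.

\begin{lemma}\label{twist}
Let $|t|\le4bt_0$ and $\Lip(h)\le\varepsilon_0$, and let $\mu$ be a minimizing measure for $\psi(x)=V(x)-tx_0+h(x)$ on $\{0,1\}^{\nat}$.
\begin{enumerate}
\item[a)] If $t\le-t_0$, then $\mu=\delta_{\bar0}$.
\item[b)] If $t\ge t_0$, then $\mu[1]\ge1/(2b)$.
\item[c)] If $\mu$ has finite support, then it is supported on a single periodic orbit.
\end{enumerate}
\end{lemma}

\pf{lemma \ref{twist}}
Let $\Lambda$ be the support of $\mu$. Since $T\Lambda=\Lambda$, each of its points extends to a two-sided sequence $x$ whose tails $x_{\ge i}$ all lie in $\Lambda$. If $x'$ differs from $x$ at one site, then
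$$\sum_{i\in\mathbb Z}\big(\psi(x'_{\ge i})-\psi(x_{\ge i})\big)\ge0 .$$
Indeed, the sum does not change if we replace $\psi$ by the function $c$ of lemma \ref{mane}. The contribution of $h$ to this sum is at most $\varepsilon_0/(1-\theta)\le1$.

If $x$ had two symbols $1$ at distance less than $b$, changing one of them to $0$ would make the sum at most $-(4bt_0+2)+t+1<0$. So the symbols $1$ are at least $b$ apart. Changing any $1$ to $0$ makes the sum at most $t+1$, which proves (a). Changing the middle of a block of $2b-1$ zeros to $1$ makes it at most $2/(1-\theta)-t+1$. If $t\ge t_0$ there is therefore no such block, which proves (b).

Suppose now that $\Lambda$ is finite, so that each of its points has a unique past in $\Lambda$. Order $\Lambda$ lexicographically. We claim that $x_{-1}=0$ and $y_{-1}=1$ imply $x>y$. Suppose instead that $x<y$. Replacing $\psi$ by $c$ again shows that
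\begin{equation}\label{swap}
\sum_{s\ge1}\Big(\psi(x_{-s}\cdots x_{-1}y)+\psi(y_{-s}\cdots y_{-1}x)-\psi(T^{-s}x)-\psi(T^{-s}y)\Big)\ge0 .
\end{equation}
The point $y$ begins with $b-1$ zeros, and hence so does $x$. Thus the second sum in $V$ contributes nothing to \eqref{swap}, and neither does the term $tx_0$. The first sum in $V$ contributes
$$-\Big(\sum_{s\ge1}\theta^s(y_{-s}-x_{-s})\Big)\Big(\sum_{j\ge0}\theta^j(y_j-x_j)\Big)\le-\theta\chi\cdot\chi\,d(x,y),$$
because the symbols $1$ of $x$ are at least $b$ apart. The function $h$ contributes at most $2\varepsilon_0\theta\,d(x,y)/(1-\theta)\le\theta\chi^2d(x,y)/2$. This contradicts \eqref{swap} and proves the claim.

Write $\Lambda=\{z^0<\dots<z^{M-1}\}$, and let $k$ be the number of points that begin with $0$. The shift preserves the order of points with the same first symbol. Together with the claim, this gives $Tz^i=z^{i-k}$, with indices modulo $M$. Suppose $\gcd(k,M)>1$. Then $T^sz^0=z^i$ and $T^sz^1=z^{i+1}$, where $i$ is a multiple of $\gcd(k,M)$. These two points have the same first symbol for every $s$, so $z^0=z^1$, which is absurd. Hence $\gcd(k,M)=1$ and $\Lambda$ is a single orbit.
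\cqd

\pf{theorem \ref{aperiodic}}
Consider the games $A$ with $\|A-A^0\|<\varepsilon_0$, where
$$A^0(x,y)=-V(x)+t_0(1-2y_0)\Big(x_0-\frac1{4b}\Big)+\frac{2t_0+1}{1-\theta}\,|y_0-y_1| .$$
Let $(\mu,\nu)$ be an equilibrium of $A$. Lemma \ref{twist} applies to $\mu$, with $t=t_0(1-2\nu[1])$.

The cost seen by player 2 is the last term of $A^0$, plus a function with Lipschitz constant at most $2t_0+1$. By invariance,
$$\int d(y,y_0y_0y_0\dots)\,d\nu\le\frac{\theta}{1-\theta}\,\nu\{y_0\ne y_1\}.$$
If $\nu\{y_0\ne y_1\}$ were positive, $\nu[0]\delta_{\bar0}+\nu[1]\delta_{\bar1}$ would then be strictly better than $\nu$. So $\nu$ is supported on $\{\bar0,\bar1\}$.

The number
$$L_\mu(A)=\int\big(A(x,\bar0)-A(x,\bar1)\big)\,d\mu(x)$$
is within $2\varepsilon_0<t_0/(2b)$ of $2t_0(\mu[1]-1/(4b))$. If $\nu=\delta_{\bar0}$, lemma \ref{twist}(b) gives $L_\mu(A)>0$, and player 2 prefers $\delta_{\bar1}$. If $\nu=\delta_{\bar1}$, lemma \ref{twist}(a) gives $L_\mu(A)<0$, and player 2 prefers $\delta_{\bar0}$. So $\nu$ charges both fixed points, and $L_\mu(A)=0$.

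If $\mu$ has finite support, then by lemma \ref{twist}(c) it is one of the countably many invariant probabilities carried by a single periodic orbit. For each of them, $L_\mu$ is a non-zero continuous linear functional of $A$.
\cqd

\section{Uniqueness and finiteness}

Souza's example \cite{So} shows that a game which is not zero-sum can have two equilibria. By analogy with finite games, one might expect the number of equilibria to be generically finite. The closing lemma shows that this is false.

\begin{theorem}\label{infinite}
Let $X_1=X_2=\{0,1\}^{\nat}$. There is a non-empty open set of Lipschitz games $(A_1,A_2)$ in which a generic game has infinitely many Nash equilibria. They can be chosen so that each player uses a single periodic orbit.
\end{theorem}

\begin{definition}
A Nash equilibrium $(\mu,\nu)$ is locked if, for all nearby games and all nearby profiles $(\mu',\nu')$, the only best response to $\nu'$ is $\mu$ and the only best response to $\mu'$ is $\nu$.
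\end{definition}

A locked equilibrium remains a locked equilibrium after a small perturbation of the game. The next lemma is the locking argument of Yuan and Hunt \cite{YH}, in the form that we need. We write $\mu_O$ for the invariant probability on a periodic orbit $O$.

\begin{lemma}\label{lock}
Let $(\mu_O,\mu_{O'})$ be a Nash equilibrium of $(A_1,A_2)$, and let $\varepsilon>0$. Then it is a locked equilibrium of $\big(A_1-\varepsilon\,d(x,O),\,A_2-\varepsilon\,d(y,O')\big)$.
\end{lemma}

\pf{lemma \ref{lock}}
Passing to a nearby game and a nearby strategy of player 2 adds to the cost of player 1 a function $h$ with $\|h\|_\infty$ small and $\Lip(h)$ at most a fixed number $L$. We may assume $\mu_O(h)=0$. It is enough to prove that $\eta(\varepsilon\,d(\cdot,O)+h)>0$ for every invariant probability $\eta\ne\mu_O$.

Let $q$ be the period of $O$, and let $W=\{x:d(x,O)\le\theta^{q+1}\}$. During a stay in $W$, an orbit follows the orbit of one point of $O$, and is within $\theta^s$ of it $s$ steps before the end of the stay. The sum of $h$ along the stay is thus at least
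$$-q\|h\|_\infty-\sum_{s\ge0}\min\{2\|h\|_\infty,L\theta^s\},$$
which tends to zero with $\|h\|_\infty$. Outside $W$ we have $\varepsilon\,d(\cdot,O)+h\ge\varepsilon\theta^q-\|h\|_\infty$. Consecutive stays are separated by a point outside $W$. For small $\|h\|_\infty$, the ergodic theorem then gives
$$\eta(\varepsilon\,d(\cdot,O)+h)\ge\tfrac12\,\varepsilon\theta^q\,(1-\eta(W)).$$
Finally, $\eta(W)=1$ only for $\eta=\mu_O$. The argument for player 2 is the same.
\cqd

\pf{theorem \ref{infinite}}
Let
$$A_1^0(x,y)=-V(x)+t_0\,x_0\,(4b\,y_0-1),\qquad A_2^0(x,y)=A_1^0(y,x),$$
and let $\mathcal U$ be the set of games with $\|A_i-A_i^0\|<\varepsilon_0$ for $i=1,2$. In these games lemma \ref{twist} applies to the best responses of either player to a strategy $\nu$, with $t=t_0(4b\,\nu[1]-1)$. By item (a), $(\delta_{\bar0},\delta_{\bar0})$ is an equilibrium. By item (b), best responses preserve the compact convex set of profiles with $\mu[1]\geq1/(2b)$ and $\nu[1]\ge1/(2b)$. This set contains a second equilibrium, by the Kakutani--Fan--Glicksberg theorem.

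\medskip
{\it Claim:} given $k\ge0$ locked equilibria of a game in $\mathcal U$, the game has a further equilibrium.

\medskip
{\it Proof of the Claim:}
We have just seen this for $k\le1$. For $k\ge2$ we use the fixed point index for upper semicontinuous correspondences with non-empty compact convex values, on a compact convex subset of a Banach space (see \cite{Mc}). The space of profiles is such a set for the norm $\|\cdot\|_*$. The index is additive, the total index is $1$, and a fixed point near which the correspondence is a constant map has index $1$. If the $k$ locked equilibria were the only fixed points of the best response correspondence, we would have $k=1$. This proves the claim.

\medskip
Let $\mathcal U_k$ be the set of games in $\mathcal U$ that have at least $k$ locked equilibria of the form $(\mu_O,\mu_{O'})$. It is open. Take a game in $\mathcal U_k$, with $k$ such equilibria, and apply theorem \ref{closing} to a further equilibrium given by the claim. We obtain an arbitrarily close game with a periodic equilibrium different from the first $k$. By lemma \ref{twist}(c), it has the form $(\mu_O,\mu_{O'})$. By lemma \ref{lock}, another arbitrarily small perturbation locks it. The first $k$ equilibria remain locked, so the final game is in $\mathcal U_{k+1}$.

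Since $\mathcal U_0=\mathcal U$, each $\mathcal U_k$ is open and dense in $\mathcal U$. Every game in $\bigcap_k\mathcal U_k$ has infinitely many equilibria of the required form.
\cqd

Two questions remain open. Our proof of the closing lemma uses the expansion of Lipschitz functions along cylinders, and we do not know whether the lemma holds for all Lipschitz games over expanding maps of the circle. We also do not know whether a generic game that is not zero-sum has an equilibrium of zero entropy.

\end{document}
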